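\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm,amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\del}{del}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\text{KL}}}
\allowdisplaybreaks

\begin{document}

\title{Tight Statistical Bounds for Word Error Mismatches at Asymptotically Optimal Perplexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In speech recognition, language models are trained by perplexity, while recognizers are judged by the word error rate, which is based on the Levenshtein distance. In this work, we show that asymptotically optimal perplexity does not yield the optimal word error rate, even with an exact acoustic model and exact minimum Bayes risk decoding. This failure occurs for every discrete memoryless acoustic model with positive probabilities and every memoryless source whose Bayes error is low enough. For long sequences from $n$-gram sources and full-rank acoustic models, we derive a bound on the word error mismatch in terms of the Kullback-Leibler divergence and the Bayes error, and prove that it is tight in the limit of low Bayes error. In the worst case, the error is tripled. Finally, we prove that a slight flattening of the model posterior removes the mismatch.
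\end{abstract}

\section{Introduction \& Related Work}

A statistical classifier uses a trained model where the Bayes decision rule asks for the true distribution. The resulting increase of the error is called the error mismatch. Ney \cite{ney} bounded it by the Kullback-Leibler (KL) divergence, and Schl\"uter et al.\ \cite{schluter} proved the tight bound. Yang et al.\ \cite{yang24} sharpened this bound for tasks whose Bayes error is at most a threshold $t$.

A main purpose of these bounds is to explain why the perplexity of a language model (LM) predicts the word error rate (WER) of a speech recognizer. Experiments show a clear but imperfect correlation \cite{chen,klakow,zeineldeen}. In \cite{yang25}, Yang et al.\ carried their bound over to sequences, with two restrictions. First, to avoid the alignment in the WER, they replaced the Levenshtein distance by the Hamming distance. Second, their bound is vacuous once the divergence of the whole sequence reaches $\log 2$, whereas perplexity only measures the divergence per word.

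For minimum Bayes risk decoding \cite{goel,mangu} with general losses, Ichihara et al.\ \cite{ichihara} bounded the mismatch by a Wasserstein distance between posteriors, which perplexity does not control. Veli\v{c}kovi\'c et al.\ \cite{velickovic} showed that a Transformer can have very low perplexity on a sequence that it predicts incorrectly, but this concerns exact matches rather than error rates. These works leave the basic question open: in an otherwise ideal recognizer, does the WER tend to the Bayes error when the perplexity tends to its optimum?

In this work, we show that it does not, even if all words are acoustically distinguishable, and we determine how large the mismatch can be. Let $D$ be the KL-divergence for sequences of $N$ words.
\begin{itemize}
\item For every acoustic model and every memoryless source with low enough Bayes error, there are LMs with bounded $D$ whose mismatch stays positive as $N\to\infty$ (Theorem~\ref{thm:every}). If the acoustic model has full rank, the same LMs are asymptotically optimal for the Hamming distance. The failure is thus caused by the alignment.
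\item For full rank and $D=o(N)$, the mismatch is asymptotically at most $t\varphi(D)$, where $\varphi$ is an explicit function that increases to $2$ (Theorem~\ref{thm:bound}). This function is optimal at every point (Theorem~\ref{thm:tight}).
\item For full rank, raising the posterior to a power slightly below one reduces the mismatch to $O(((1+D)/N)^{1/4})$ (Theorem~\ref{thm:scale}).
\end{itemize}

The lower bounds rest on a result about random strings (Theorem~\ref{thm:coupling}): a small fraction of insertions and deletions can make a random string asymptotically independent of a noisy observation of the original. One ingredient of the proof is the second moment method with unpredictable paths \cite{bpp,haggstrom}, which Arias-Castro et al.\ \cite{arias} used to hide a path in noise. In their planar problem, only a signal of vanishing strength can be hidden. To work at a fixed noise level, we also erase the low-degree statistics of the string with Marton's coupling \cite{marton}, and iterate both steps over growing scales.

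We begin with the definitions and the upper bound. We then construct the coupling of strings, derive the lower bounds from it, and close with the scaled posterior.

\section{Word Error Mismatch}

Let $\mathcal C$ be a finite vocabulary with $|\mathcal C|\ge2$, and let $\mathcal X$ be a finite set of observations. We write $c\in\mathcal C^N$ and $x\in\mathcal X^N$ for sequences, and $C,X$ for the corresponding random variables. Logarithms are natural.

A \emph{task} consists of a source and an acoustic model. The source $pr(c)$ is a stationary Markov chain of finite order with positive transition probabilities. For order zero, the task is called \emph{memoryless}. The acoustic model is a stochastic matrix $W$ with positive entries. It has \emph{full rank} if the distributions $W(\cdot|w)$, $w\in\mathcal C$, are linearly independent.

An LM is an arbitrary distribution $q$ on $\mathcal C^N$. As in \cite{yang25}, the recognizer knows the acoustic model:
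\begin{align*}
pr(c,x)&=pr(c)\textstyle\prod_n W(x_n|c_n),\\
q(c,x)&=q(c)\textstyle\prod_n W(x_n|c_n).
\end{align*}
Let $D:=\KL(pr\|q)$. The perplexity of $q$ is $e^{D/N}$ times that of the source. It is therefore asymptotically optimal exactly when $D=o(N)$.

Let $d$ be the Levenshtein distance. The local risk of a hypothesis $z\in\mathcal C^*$ under a distribution $\sigma$ is
\begin{equation}
R_\sigma(z|x):=\frac1N\sum_c\sigma(c|x)\,d(c,z).
\end{equation}
The Bayes and model-based decision rules are
\[
z_*^x:=\argmin_z R_{pr}(z|x),\qquad z_q^x:=\argmin_z R_q(z|x),
\]
with ties broken arbitrarily. The empty hypothesis has risk $1$, so we only consider hypotheses of length at most $2N$. Their risks are at most $2$. The global errors and the word error mismatch are
\begin{gather*}
E_*:=\E R_{pr}(z_*^X|X),\qquad E_q:=\E R_{pr}(z_q^X|X),\\
\Delta_q:=E_q-E_*.
\end{gather*}
Concatenating decisions shows that $NE_*$ is subadditive in $N$. Hence $\bar E_*:=\lim_N E_*=\inf_N E_*$ exists.

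We use the following inequality of Marton \cite{marton}. Let $P$ be the distribution of a possibly inhomogeneous Markov chain of length $m$. Suppose that any two rows of each transition matrix have total variation distance at most $1-\alpha$. Then every distribution $P'$ can be coupled with $P$ so that
\begin{equation}
\E[\text{Hamming distance}]\le\alpha^{-1}\sqrt{m\KL(P'\|P)/2}.
\label{eq:marton}
\end{equation}
For a product distribution, $\alpha=1$.

Group the words into blocks of length $\max\{1,\text{order}\}$. The posterior $pr(\cdot|x)$ is then a Markov chain. Its transitions are those of the source, reweighted by a positive function of the next block. So \eqref{eq:marton} holds with $\alpha$ equal to the smallest block transition probability of the source. Consequently, if $f$ changes by at most $1$ when one word is substituted, then every distribution $P'$ on $\mathcal C^N$ satisfies
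\begin{equation}
|\E_{P'}f-\E_{pr(\cdot|x)}f|\le\kappa\sqrt{N\KL(P'\|pr(\cdot|x))}.
\label{eq:transport}
\end{equation}
Here and below, $\kappa$ denotes constants that do not depend on $N$, $x$ or $q$.

\section{Refined Bound with Constraints on $\bar E_*$}

Define the increasing concave function
\begin{equation}
\varphi(u):=\begin{cases}u/\log 2,&0\le u\le\log2,\\ 2(1-e^{-u}),&u>\log 2.\end{cases}
\end{equation}

\begin{theorem}\label{thm:bound}
Consider a full-rank task with $\bar E_*\le t$, and LMs with $D=o(N)$. Then, as $N\to\infty$,
\begin{equation}
\Delta_q\le t\,\varphi(D)+o(1).
\end{equation}
In particular, $\limsup_N E_q\le3\bar E_*$.
\end{theorem}

Written as a lower bound on the divergence, the limiting inequality reads
\[
D\ge\begin{cases}(\Delta_q/t)\log2,&\Delta_q\in[0,t),\\[1mm]
\log\dfrac{2t}{2t-\Delta_q},&\Delta_q\in[t,2t).\end{cases}
\]
For comparison, the lower bounds in \cite{yang24,yang25}, which allow arbitrary true distributions, never exceed $\Delta_q\log2$.

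The proof needs one lemma. It uses the channel inversion idea of discrete denoising \cite{dude}.

\begin{lemma}\label{lem:window}
Consider a full-rank task and fixed $\ell,b$. Let $F=\sum_{n=1}^Nf_n(c,x)$, where $|f_n|\le b$ and $f_n$ depends only on the positions $n,\dots,n+\ell-1$. Then every joint distribution $\sigma$ with $\sigma(x)=pr(x)$ satisfies
\[
\E_\sigma|F-\E_{pr}F|\le\kappa\sqrt{N\big(1+\KL(\sigma\|q)\big)}.
\]
\end{lemma}
\begin{proof}
Tensor powers of $W$ have full rank. Hence there are uniformly bounded functions $\tilde f_n(x)$ on the same windows with $\E[\tilde f_n|c]=\E[f_n|c]$ for all $c$. Let $\tilde F:=\sum_n\tilde f_n$.

Under $q$ and given $c$, the difference $F-\tilde F$ is a centered function of independent observations with bounded differences. Therefore $\E_qe^{u|F-\tilde F|}\le2e^{\kappa u^2N}$ for all $u>0$. The variational formula for the divergence gives
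\[
u\,\E_\sigma|F-\tilde F|\le\KL(\sigma\|q)+\log2+\kappa u^2N,
\]
and we optimize over $u$. Finally, $\tilde F$ has the same distribution under $\sigma$ and $pr$. Its mean is $\E_{pr}F$, and its variance is $O(N)$ because the source mixes exponentially fast.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bound}]
Fix $\ell$ and $\delta>0$, and let $t'$ be the Bayes error at length $\ell$. Let $z_0^x$ concatenate the Bayes decisions for the $\lfloor N/\ell\rfloor$ blocks of length $\ell$, each based on its own observations. If $F$ is the sum of the distances in these blocks, then $d(c,z_0^x)\le F+\ell$ and $\E_{pr}F\le Nt'$.

The distribution $\sigma(c,x):=pr(x)q(c|x)$ satisfies $\KL(\sigma\|q)\le D$. By Lemma~\ref{lem:window},
\[
e(x):=\sum_cq(c|x)\Big(\frac{d(c,z_0^x)}N-t'\Big)^+
\]
has a mean that tends to $0$.

We first derive a local bound. Fix $x$, let
\[
h(c):=\big(d(c,z_q^x)-d(c,z_0^x)\big)/N,
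\]
and let $\Delta(x)$ be the mean of $h$ under $pr(\cdot|x)$. The triangle inequality gives $\Delta(x)\le d(z_q^x,z_0^x)/N$, and then
\[
h(c)\ge\max\Big\{-\frac{d(c,z_0^x)}N,\ \Delta(x)-\frac{2d(c,z_0^x)}N\Big\}.
\]
Let $B:=\{c:h(c)<\Delta(x)-\delta\}$ and $\lambda:=q(B|x)$. By the definition of $z_q^x$, the mean of $h$ under $q(\cdot|x)$ is at most $0$. Hence
\[
\Delta(x)\le\delta+\lambda\min\{\Delta(x)+t',\,2t'\}+2e(x).
\]
Put $u:=-\log(1-\lambda)$. For $\lambda\le\frac12$, we use the first term of the minimum and $\lambda/(1-\lambda)=e^u-1\le u/\log2$. For $\lambda>\frac12$, we use the second term. In both cases,
\begin{equation}
\Delta(x)\le t'\varphi(u)+2\delta+4e(x).
\label{eq:local}
\end{equation}

Applying \eqref{eq:transport} to $f=Nh/2$ and the posterior conditioned on $B$ gives $pr(B|x)\le\zeta:=e^{-N\delta^2/(4\kappa^2)}$. Let $D(x)$ be the divergence between the two posteriors, and let $H_2$ be the binary entropy. For large $N$, the log-sum inequality yields
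\[
D(x)\ge(1-\zeta)u-H_2(\zeta).
\]
Since $\varphi$ is increasing, concave and bounded, with $\varphi(0)=0$, we get $\varphi(u)\le\varphi(D(x))+o(1)$ uniformly in $x$.

The mean of $D(X)$ is at most $D$. Averaging \eqref{eq:local} with Jensen's inequality gives
\[
E_q\le t'+t'\varphi(D)+2\delta+o(1).
\]
Now use $E_*\ge\bar E_*$, and let $\delta\to0$ and $\ell\to\infty$.
\end{proof}

\section{Relationship between Edit Operations and Noisy Observations}

In this section, a \emph{coupling of length $N$} is a pair $(T,U)$ of random binary strings, each of which consists of $N$ independent Bernoulli$(p)$ letters, with $p\le\frac12$. Give each one the weight $1/p$ and each zero the weight $1/(1-p)$. Let $\del(T,U)$ be the least total weight that must be deleted from $T$ to obtain a subsequence of $U$. Then $d(T,U)\le2\del(T,U)$, and at most $p\del(T,U)$ ones are deleted.

For $S\subseteq\{1,\dots,N\}$, let $\chi_S:=\prod_{n\in S}(T_n-p)/\sqrt{p(1-p)}$. With $\|\cdot\|$ denoting the $L^2$ norm, define
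\begin{equation}
\Phi(r):=\sum_{S\ne\emptyset}r^{|S|}\,\big\|\E[\chi_S|U]\big\|^2.
\end{equation}

To interpret $\Phi$, let $X$ be obtained from $T$ through a memoryless channel with rows $W_0,W_1$ and output distribution $\bar W$. The variance of $\E[\chi_{\{n\}}|X_n]$ is
\begin{equation}
\rho^2=p(1-p)\sum_{y}\frac{(W_1(y)-W_0(y))^2}{\bar W(y)}.
\label{eq:rho}
\end{equation}
We have $W_{T_n}(x_n)/\bar W(x_n)=1+\chi_{\{n\}}\E[\chi_{\{n\}}|x_n]$. Multiplying over $n$ and averaging given $U=u$ gives
\begin{equation}
\frac{\Pr(x|u)}{\Pr(x)}=\sum_S\E[\chi_S|u]\prod_{n\in S}\E[\chi_{\{n\}}|x_n].
\label{eq:ratio}
\end{equation}
Under the product of the marginals, this ratio has mean $1$ and variance $\Phi(\rho^2)$. If $\Phi(\rho^2)\to0$, then $U$ and $X$ become independent in total variation.

\begin{theorem}\label{thm:coupling}
There is an absolute constant $\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$, $\eta^2\le p\le\frac12$ and $r=\eta/\log^5(1/\eta)$. Then there are couplings of all lengths $N$ such that
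\[
\E\del(T,U)\le\eta N\quad\text{and}\quad\lim_{N\to\infty}\Phi(r)=0.
\]
\end{theorem}

The value of $r$ is optimal up to logarithms. Indeed, for $p=\frac12$ and a binary symmetric channel with $\rho^2=r$,
\[
I(U;X)\ge I(T;X)-H(T|U)\ge N\big(\tfrac r2-O(\eta\log\tfrac1\eta)\big).
\]
With substitutions alone, no $r>0$ would be possible, because $U_n$ and $X_n$ would stay correlated.

The couplings are built by iterating the following lemma.

\begin{lemma}\label{lem:step}
Consider a coupling of length $L$ with $\E\del\le\eta'L$ and function $\Phi$. Let $\theta,\epsilon\in(0,1]$ and $0<r'\le r\le1$. Let $k,N$ be positive integers with $m:=\lfloor N/L\rfloor\ge3$, and define
\[
G:=16\theta^{-1}\log^2m,\qquad H:=(30LG/\epsilon)^k.
\]
Suppose that
\begin{equation}
8G\Phi(r)\le1\quad\text{and}\quad m\ge\big(H/(\theta p)\big)^2.
\label{eq:conditions}
\end{equation}
Then there is a coupling of length $N$ with $\E\del\le(\eta'+4\theta)N$ whose function $\Phi'$ satisfies $\Phi'(r')\le4\epsilon^2+(r'/r)^k$.
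\end{lemma}
\begin{proof}
\emph{Step 1: skipping blocks.}
Let $(T^b,U^b)$, $b\ge1$, be independent copies of the given coupling. Let $T$ consist of $T^1,\dots,T^m$ and $N-mL$ fresh letters. Put $\gamma:=\theta/(4\log m)\le\frac14$. Independently of the blocks, draw i.i.d.\ integers $g_1,\dots,g_m$ with
\[
\Pr(g=l)=\gamma/l^2\quad(1\le l\le m),
\]
and $g=0$ otherwise. Then $\Pr(g=0)\ge\frac12$ and $\E g\le\theta/2$. Define
\[
A(i):=\sum_{l\le i}(1+g_l),\qquad V_i:=U^{A(i)}\quad(1\le i\le m).
\]
The blocks $V_i$ are i.i.d., and $V$ is independent of $A$.

\emph{Step 2: estimates for the walk $A$.}
Let $\psi$ be the characteristic function of $1+g$. For $\pi/m\le|\omega|\le\pi$, the inequality $1-\cos y\ge2y^2/\pi^2$ on $[-\pi,\pi]$ gives
\begin{align*}
1-|\psi(\omega)|^2&=\E\big[1-\cos\omega(g_1-g_2)\big]\\
&\ge\sum_{l\le\pi/|\omega|}\frac{\gamma}{l^2}\cdot\frac{2\omega^2l^2}{\pi^2}\ge\frac{\gamma|\omega|}\pi.
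\end{align*}
Hence $|\psi(\omega)|^{2i}\le2e^{-\gamma i|\omega|/\pi}$ for all $i\le m$. This also holds for $|\omega|<\pi/m$, where the right-hand side exceeds $1$.

Let $P_i(j):=\Pr(A(i)=j)$. Parseval's identity gives $\sum_jP_i(j)^2\le2/(\gamma i)$. Summing over $i\le m$, the Euclidean norm of the array $P$ satisfies $\|P\|^2\le G$.

Put $\delta:=\epsilon\gamma/(4\pi)$. The intervals $[(1+\delta)^n,(1+\delta)^{n+1})$ split $\{1,\dots,m\}$ into at most $3\delta^{-1}\log m\le10G/\epsilon$ \emph{cells}. Let $i'$ be the least integer in the cell of $i$, and let $\tilde P_i:=P_{i'}$. Since $|1-\psi|\le2|\omega|$, we have $|\psi^i-\psi^{i'}|\le2\delta i'|\omega||\psi|^{i'}$. Parseval's identity now gives
\[
\sum_j\big(P_i(j)-\tilde P_i(j)\big)^2\le\frac{16\pi^2\delta^2}{\gamma^3i'}\le\frac{2\epsilon^2}{\gamma i}.
\]
Thus $\|P-\tilde P\|^2\le\epsilon^2G$. Using $(1+\epsilon)^h-1\le\epsilon2^h$, we obtain
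\begin{equation}
\begin{gathered}
\|P^{\otimes h}\|^2\le G^h,\qquad\|\tilde P^{\otimes h}\|^2\le(4G)^h,\\
\|P^{\otimes h}-\tilde P^{\otimes h}\|^2\le\epsilon^2(4G)^h.
\end{gathered}
\label{eq:tensor}
\end{equation}

\emph{Step 3: what $V$ reveals about $T$.}
For the coupling of length $L$, let $f_S(u):=\E[\chi_S|U=u]$. This function is centered for $S\ne\emptyset$.

Now let $\emptyset\ne S\subseteq\{1,\dots,N\}$. If $S$ contains a fresh position, then $\E[\chi_S|V]=0$, and we omit such sets from all sums. Otherwise, $S$ meets some blocks $j_1,\ j_1+j_2,\ \dots,\ j_1+\dots+j_h$ in nonempty patterns $S_1,\dots,S_h\subseteq\{1,\dots,L\}$. Given $A$ and $V$, the mean of $\chi_S$ vanishes unless $A$ visits all these blocks. As $A$ has i.i.d.\ increments,
\begin{equation}
\E[\chi_S|V]=\sum_{\substack{i_1,\dots,i_h\ge1\\ i_1+\dots+i_h\le m}}\ \prod_{l=1}^hP_{i_l}(j_l)\,f_{S_l}(V_{i_1+\dots+i_l}).
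\label{eq:expansion}
\end{equation}
Let $F_S$ be the same sum with $\tilde P$ in place of $P$.

The products $\prod_lf_{S_l}(V_{i_1+\dots+i_l})$ for different tuples $(i_1,\dots,i_h)$ are orthogonal. Each has squared norm $\prod_l\|f_{S_l}\|^2$. Summing over the patterns with weight $r^{|S|}$ therefore gives a factor $\Phi(r)^h$. From \eqref{eq:tensor} and $\sum_{h\ge1}(4G\Phi(r))^h\le1$, we get
\begin{equation}
\begin{gathered}
\sum_Sr^{|S|}\|\E[\chi_S|V]\|^2\le1,\qquad\sum_Sr^{|S|}\|F_S\|^2\le1,\\
\sum_Sr^{|S|}\|\E[\chi_S|V]-F_S\|^2\le\epsilon^2.
\end{gathered}
\label{eq:sums}
\end{equation}

\emph{Step 4: erasing the low-degree statistics.}
For cells $I_1,\dots,I_h$ and nonempty patterns with $\sum_l|S_l|\le k$, form the statistic
\[
Y:=\sum_{\substack{i_1\in I_1,\dots,i_h\in I_h\\ i_1+\dots+i_h\le m}}\ \prod_{l=1}^hf_{S_l}(V_{i_1+\dots+i_l}),
\]
and discard it if it is identically zero. A statistic is specified by at most $k$ positions in $\{1,\dots,L\}$, each marked either with a cell or as continuing the current pattern. So there are at most $H$ statistics. Since $\tilde P_i$ is constant on cells, every $F_S$ with $|S|\le k$ is a linear combination of mutually orthogonal statistics.

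Let $Z$ be the list of all integers $\lfloor\sqrt H\,Y/(\epsilon\|Y\|)\rfloor$. Each has mean absolute value at most $\sqrt H/\epsilon+1\le H^2$, and hence entropy at most $\log(2e(1+H^2))\le H$. So $Z$ has entropy at most $H^2$.

For each value $z$ of $Z$, apply \eqref{eq:marton} to the distribution of $V$ given $Z=z$ and to the unconditional distribution of $V$. Their divergence is $-\log\Pr(Z=z)$. These couplings generate, from $V$ and fresh randomness, a sequence $V'$ that is distributed like $V$ and is \emph{independent of $Z$}. By Jensen's inequality, the expected number of blocks with $V_i'\ne V_i$ is at most $H\sqrt m\le\theta pm$. Let $U$ consist of $V_1',\dots,V_m'$ and $N-mL$ fresh letters.

Each $Y$ is centered, and its rounded value is independent of $U$. Therefore $|\E[Y|U]|\le\epsilon\|Y\|/\sqrt H$. Orthogonality and the Cauchy-Schwarz inequality give $|\E[F_S|U]|\le\epsilon\|F_S\|$ for $|S|\le k$. Since $T\to V\to U$ is a Markov chain, these sets satisfy
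\[
\|\E[\chi_S|U]\|\le\|\E[\chi_S|V]-F_S\|+\epsilon\|F_S\|.
\]
By \eqref{eq:sums}, they contribute at most $4\epsilon^2$ to $\Phi'(r')$. For $|S|>k$, we use $\|\E[\chi_S|U]\|\le\|\E[\chi_S|V]\|$. By \eqref{eq:sums}, these sets contribute at most $(r'/r)^k$.

\emph{Step 5: the cost.}
Embed the block $T^{A(i)}$ optimally into $V_i'$ whenever $A(i)\le m$ and $V_i'=V_i$. This costs at most $\eta'N$ on average. Delete the rest of $T$, which has three parts. At most $\sum_ig_i$ blocks are skipped, independently of their content, and a block has mean weight $2L$. Each changed block has weight at most $L/p$. The fresh letters have mean weight at most $2L$. The three parts cost at most $\theta N$, $\theta N$ and $2\theta N$ on average.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coupling}]
Let $\Lambda:=\log(1/\eta)$. We first fix a large absolute constant $K$, and then take $\Lambda\ge K$ large. All $O(\cdot)$ constants in this proof are absolute. For $j\ge0$, set
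\begin{gather*}
\theta_j=\eta2^{-j-3},\quad r_j=(1+2^{-j})r,\quad\epsilon_j=\eta^{2^{j+1}},\\
k_j=\lceil4^{j+2}\Lambda\rceil,\quad B_j=(K\Lambda)^{j+1}4^{j^2}.
\end{gather*}
Let $L_0=1$, and $L_j=\lceil e^{B_j}\rceil$ for $j\ge1$. At length $L_0$, take $U=T$, so that $\Phi(r_0)=2r$.

At stage $j$, we apply Lemma~\ref{lem:step} to the coupling of length $L_j$, with parameters $\theta_j,\epsilon_j,k_j$ and radii $r_{j+1}\le r_j$. For $j=0$, we take $N=L_1$. For $j\ge1$, we take every $N\in[L_{j+1},L_{j+2})$. Since $r_{j+1}/r_j\le1-2^{-j-2}$, the result satisfies
\begin{equation}
\Phi'(r_{j+1})\le5\epsilon_j^2.
\label{eq:induction}
\end{equation}

It remains to check \eqref{eq:conditions}. From $\log m\le B_{j+2}+1$, we get
\[
\log G\le\Lambda+O\big((j+1)^2\log\Lambda\big).
\]
For $j\ge1$, the previous stage gives $\Phi(r_j)\le5e^{-2^{j+1}\Lambda}$, so the first condition holds for large $\Lambda$. For $j=0$, it holds because $G=O(K^4\Lambda^4/\eta)$ and $\Phi(r_0)=2\eta/\Lambda^5$.

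The logarithms of $L_j$, $G$, $1/\epsilon_j$ and $1/(\theta_jp)$ are all $O(B_j)$. Hence $\log(H/(\theta_jp))=O(4^j\Lambda B_j)$. On the other hand,
\[
\log m\ge B_{j+1}/2=2K\,16^j\Lambda B_j.
\]
So the second condition holds for large $K$.

The theorem follows from \eqref{eq:induction}, $r_j\ge r$ and $\sum_j4\theta_j=\eta$. For the finitely many remaining lengths, take $U=T$.
\end{proof}

\section{Word Error Mismatch at Optimal Perplexity}

The LMs in the next two theorems have bounded divergence, so their perplexity is optimal up to a factor $1+O(1/N)$.

\begin{theorem}\label{thm:every}
For every acoustic model $W$ and every $D_0>\log2$, there is a threshold $t_0>0$ with the following property. Every memoryless task with acoustic model $W$ and $\bar E_*\le t_0$ admits LMs with $D\le D_0$ for all $N$ and
\[
\liminf_{N\to\infty}\Delta_q\ge\frac{\bar E_*}{\log^8(1/\bar E_*)}>0.
\]
\end{theorem}

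\begin{theorem}\label{thm:tight}
For all $D_0>0$ and $\epsilon>0$, there is a memoryless full-rank task with $0<\bar E_*<\epsilon$ that admits LMs with $D\le D_0$ for all $N$ and
\[
\liminf_{N\to\infty}\Delta_q\ge(\varphi(D_0)-\epsilon)\bar E_*.
\]
In particular, the factor $3$ in Theorem~\ref{thm:bound} is optimal.
\end{theorem}

\subsection{Construction of the Language Model}

Consider a memoryless source with a frequent word $0$. The other words are called \emph{rare} and have a small total probability $a$. In this section, $o(\cdot)$ refers to the limit $N\to\infty$ followed by $a\to0$.

We draw i.i.d.\ pairs $(T_n,C_n)$ such that $C$ follows the source, $\Pr(T_n=1)=p$ and $\Pr(C_n=1|T_n=1)=s$. There are two cases.
\begin{itemize}
\item[(A)] $W$ is arbitrary and fixed, and $1$ denotes the most probable rare word. We set $s=1$, $p=a/\log^7(1/a)$ and $\eta=a/\log(1/a)$. This is possible because $p\le a/|\mathcal C|$ for small $a$.
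\item[(B)] $\mathcal C=\{0,1\}$, and $W$ is the binary symmetric channel with crossover probability $(1-a^3)/2$. We fix $s\in(\frac12,1]$ and set $p=a/s$ and $\eta=a^2$. Thus $C$ keeps each one of $T$ with probability $s$ and is zero elsewhere.
\end{itemize}
Generate $U$ from $T$ by Theorem~\ref{thm:coupling}, and $X$ from $C$ by $W$. We write $\Pr$ and $\E$ for this joint distribution.

By \eqref{eq:rho}, $\rho^2\le2p/\min W$ in case (A), and $\rho^2=O(a^6)$ in case (B). For small $a$, both are below $\eta/\log^5(1/\eta)$. So the ratio \eqref{eq:ratio} tends to $1$ in probability, and $U$ and $X$ become independent in total variation.

Fix $\lambda<1$ with $\lambda s>\frac12$. Every string $u$ defines an LM
\begin{equation}
q_u(c):=(1-\lambda)\,pr(c)+\lambda\Pr(C=c\,|\,U=u),
\label{eq:lm}
\end{equation}
which satisfies $D\le-\log(1-\lambda)$. The second component predicts that the rare words follow the pattern $u$, up to an alignment. This prediction is wrong for the true source, but the observations cannot refute it.

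Let $\nu(z)$ be the number of rare words in $z$. For a decision rule $z=z(U,X)$, define
\begin{gather*}
\bar\nu:=\E\nu(z)/N,\qquad R_0:=\E R_{pr}(z|X),\\
R_1:=\E d(C,z)/N.
\end{gather*}
These are the rate of rare words and the average risks under the two components of \eqref{eq:lm}. Two lemmas estimate the risks.

\begin{lemma}\label{lem:lower}
Every decision rule satisfies
\begin{align*}
R_0&\ge a+\bar\nu-o(p+\bar\nu),\\
R_1&\ge a-(2s-1)\bar\nu-o(p+\bar\nu).
\end{align*}
\end{lemma}
\begin{proof}
Map all rare words to $1$, which does not increase $d$. We first consider independent bits $C_n$ with arbitrary means $p_n$, and a fixed $z$ with ones at positions $n_1<\dots<n_K$. Let $J:=\lceil a^{-1/2}\rceil$ and $\theta:=J^{-1/2}$. Let $\mu$ be the largest sum of the $p_n$ over a union of $K$ intervals of $2J$ positions each.

Take an optimal alignment, with cost $d$ and $M$ matched ones. An edit operation involves at most one symbol $1$, so
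\begin{equation}
d\ge\nu(C)+K-2M.
\label{eq:matches}
\end{equation}
Let $\xi_l$ be the number of deletions minus the number of insertions before position $n_l$ of $z$, and let $\xi_0=0$. If this position is matched, its partner in $C$ is $n_l+\xi_l$. The variation $\sum_l|\xi_l-\xi_{l-1}|$ is at most $d$.

Let $y_l:=\lfloor(\xi_l+v)/J\rfloor$. Averaged over $v\in\{0,\dots,J-1\}$, the variation of $y$ is $1/J$ times that of $\xi$. So for some $v$, it is at most $d/J$. All matched ones of $C$ lie in the $K$ intervals $\{n:|n-n_l-Jy_l|<J\}$.

For a fixed integer sequence $y$, let $M_y$ count the ones of $C$ in the union of these intervals. Then $\E e^{\theta M_y}\le\exp((e^\theta-1)\mu)$. Moreover, summing over all $y$ with $y_0=0$,
\[
\sum_yJ^{-\sum_l|y_l-y_{l-1}|}=\Big(1+\frac2{J-1}\Big)^K\le e^{4K/J}.
\]
It follows that
\[
\E\exp\Big(\theta M-\frac{\log J}Jd\Big)\le\exp\Big(\frac{4K}J+(e^\theta-1)\mu\Big).
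\]
Jensen's inequality, $e^\theta-1\le\theta(1+\theta)$ and \eqref{eq:matches} give
\begin{multline}
(1+2\theta\log J)\,\E d\\
\ge\sum_np_n+(1-8\theta)K-2(1+\theta)\mu.
\label{eq:independent}
\end{multline}
We now apply this conditionally and average. In both applications, $\sum_np_n$ has mean $aN$. Note also that $a\theta\log J=o(p)$.

For $R_0$, we use $pr(\cdot|x)$. Here $p_n\le a/\min W$, so $\mu\le2JKa/\min W=o(K)$.

For $R_1$ in case (A), the claim follows from $d\ge\nu(C)-K$. In case (B), we condition on $(T,U,X)$. Then $z$ is fixed, and the $C_n$ are independent with $p_n\le(s+o(1))T_n$. Hence $\mu\le(s+o(1))(K+K')$, where $K'$ counts the ones of $T$ that have another one among the preceding $2J$ positions. Finally, $\E K'\le2Jp^2N=o(pN)$.
\end{proof}

\begin{lemma}\label{lem:upper}
There is a decision rule with
\[
R_0\le a+p+o(p),\qquad R_1\le a-(2s-1)p+o(p).
\]
\end{lemma}
\begin{proof}
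In case (B), take $z=U$. The triangle inequality through $0^N$ gives $R_0\le a+p$. Through $T$, it gives $R_1\le p-a+2\eta$, and $p-a=a-(2s-1)p$.

In case (A), $\eta$ is much larger than $p$, so we cannot pay for the alignment between $T$ and $U$. We obtain it for free from the rare words that are misrecognized anyway. Each of them can be deleted or replaced by $0$ at the same cost. For all strings $c,z$, this gives
\begin{equation}
d(c,z)\le\nu(c)+\nu(z)+\dist\big(|c|-|z|,\,[0,\nu(c)]\big).
\label{eq:free}
\end{equation}
Let $z$ be $U$ without the letters at the multiples of $b:=\lceil4/a\rceil$. Since $0\le N-|z|\le aN/4$, the bound on $R_0$ follows from \eqref{eq:free} and the law of large numbers.

For $R_1$, fix an embedding that attains $\del(T,U)$. Mark each position $n$ of an embedded one of $T$ whose partner $n'$ in $U$ is not a multiple of $b$. On average, at least $(1-\eta-1/b)pN$ positions are marked. Also mark the endpoints $0$ and $N+1$, which count as ones and are their own partners. On the marked positions, the offset $\xi(n):=n-n'$ has variation at most $2\del(T,U)$.

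Call a marked pair $n_1<n_2$ \emph{steep} if
\[
|\xi(n_2)-\xi(n_1)|>a(n_2-n_1)/16.
\]
The union of the intervals of the steep pairs has a subcover that covers each point at most twice. Its length is therefore at most $64\del(T,U)/a$.

Every member of a steep pair borders a gap between successive ones of $T$ that lies in this union. Put $v:=\sqrt{\eta/a}=o(1)$. On average, at most $vpN+O(1)$ gaps are shorter than $v/p$, and at most $64vpN$ other gaps lie in the union. Now unmark all members of steep pairs, except the two endpoints. The endpoints do not form a steep pair, so no steep pair is left. On average, $(1-o(1))pN$ marks remain.

Match the marked ones of $C$ with their partners in $z$, and apply \eqref{eq:free} to the pieces between them. Consider two successive marks at distance $g$. Their partners in $U$ have a distance $g'$ with $|g-g'|\le ag/16$. The piece of $C$ is longer than the piece of $z$ by
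\[
g-g'+g'/b+O(1)\in[ag/8,\ 3ag/8]+O(1).
\]
Given $(T,U)$, the words of $C$ are rare independently, each with probability at least $a-p\ge a/2$. By Chernoff's bound, the last term of \eqref{eq:free} has conditional mean $O(e^{-\alpha ag})$ for an absolute constant $\alpha>0$.

Summed over all pairs of ones of $T$, these terms have mean $O(p^2N/a+1)=o(pN)$. Each mark other than the endpoints saves $2$ relative to $\nu(C)+\nu(U)$. Hence $R_1\le a+p-2p+o(p)$.
\end{proof}

\subsection{Proofs of the Lower Bounds}

The posterior of \eqref{eq:lm} is a mixture of $pr(c|x)$ and $\Pr(c|u,x)$. Since the ratio \eqref{eq:ratio} tends to $1$, the weight of the second component tends to $\lambda$ in probability. As the risks are bounded, the rule $z(u,x)=z_{q_u}^x$ minimizes $(1-\lambda)R_0+\lambda R_1$ up to a term that vanishes as $N\to\infty$. For this rule, Lemmas~\ref{lem:lower} and~\ref{lem:upper} give
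\begin{equation}
a-(2\lambda s-1)\bar\nu\le a-(2\lambda s-1)p+o(p+\bar\nu).
\label{eq:compare}
\end{equation}
Hence $\bar\nu\ge(1-o(1))p$, and Lemma~\ref{lem:lower} yields $R_0\ge a+p-o(p)$.

Since $U$ and $X$ become independent, $R_0$ is asymptotically the average of $E_{q_u}$ over the distribution of $U$. We may therefore choose $u=u_N$ with $E_{q_u}\ge a+p-o(p)$. The hypothesis $0^N$ shows that $E_*\le a$, and Lemma~\ref{lem:lower} shows that $E_*\ge a-o(p)$. Thus
\begin{equation}
\liminf_{N\to\infty}\Delta_q\ge(1-o(1))p,\qquad\bar E_*=(1-o(1))a.
\label{eq:mismatch}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:every}]
We first show that a low Bayes error forces $a$ to be small. Given $X$, the sequence $C$ can be described by listing the edit operations that lead to it from $z_*^X$. For small $\bar E_*$, this gives $H(C_1|X_1)=O(\bar E_*\log(1/\bar E_*))$. Because $W$ is positive, $H(C_1|X_1)$ is a continuous function of the word distribution that vanishes only at point masses. So, if $0$ denotes the most probable word, then $a\to0$ as $t_0\to0$.

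Now apply \eqref{eq:mismatch} in case (A) with $\lambda=1-e^{-D_0}>\frac12$. All the estimates above are uniform over the sources with a given value of $a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tight}]
For the segment $D_0>\log2$, use case (B) with $\lambda=1-e^{-D_0}$ and $s$ slightly above $1/(2\lambda)$. Then $p/a=1/s$ is arbitrarily close to $2\lambda=\varphi(D_0)$, and \eqref{eq:mismatch} gives the claim.

For the segment $D_0\le\log2$, we activate \eqref{eq:lm} on only a fraction of the sequences. Use case (B) with $s=1$ and $\lambda$ slightly above $\frac12$, and put $D_1:=-\log(1-\lambda)$. Attach to each bit an independent flag, which is set with probability $a^2$ and is observed through its own binary symmetric channel. This gives a memoryless full-rank task with four words and $E_*\le a+a^2$.

Let $n_0$ be the least integer with $(1-a^2)^{n_0}\le D_0/D_1$. Let $\mathcal F$ be the event that none of the first $n_0$ flags is set. For $N\ge n_0$, the LM draws the flags from their true distribution. It then draws the bits from $q_u$ on $\mathcal F$, and from $pr$ otherwise. Thus $D\le pr(\mathcal F)D_1\le D_0$. For $N<n_0$, take $q=pr$.

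Given the observed flags $y$, the model for the bits is \eqref{eq:lm} with $\lambda$ replaced by $\lambda\,pr(\mathcal F|y)$. Let $\mathcal Y$ be the event that none of the first $n_0$ observed flags is set. For a small enough crossover probability of the flag channel, $pr(\mathcal Y)\ge D_0/D_1-o(1)$, and $pr(\mathcal F|y)\ge1-a^2$ on $\mathcal Y$.

Dropping the flags does not increase $d$. For a hypothesis without set flags, restoring them increases $d$ by at most the number of set flags in the reference. Beyond position $n_0$, the model posterior of the flags is the true one, so this adds at most $a^2+n_0/N$ to the average model risk.

Conditionally on $\mathcal Y$, the bit part of the decision therefore satisfies \eqref{eq:compare}, with an additional error $O(a^2)=o(p)$. Lemma~\ref{lem:lower} applies to it because $y$ is independent of the binary task. Its true risk is thus at least $2a-o(a)$ on $\mathcal Y$, and at least $a-o(a)$ otherwise. We conclude that
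\[
\liminf_{N\to\infty}\Delta_q\ge\big(D_0/D_1-o(1)\big)a.
\]
Lemma~\ref{lem:lower} also gives $\bar E_*=(1+o(1))a$, and $D_1$ can be arbitrarily close to $\log2$.
\end{proof}

The Hamming distance does not detect this failure. The string $u_N$ can be chosen so that, in addition, $q(x)$ approaches $pr(x)$ in total variation, because this holds with probability tending to one. For a full-rank $W$, the distribution of $(C_n,X)$ is obtained from that of $X$ by inverting and reapplying $W$ at position $n$. This linear map has an $\ell^1$ norm bounded independently of $N$. Hence all position-wise posteriors are asymptotically exact, and the position-wise decision rule of \cite{yang25} has vanishing Hamming mismatch.

\section{Bound for Scaled Posteriors}

In practice, minimum Bayes risk decoders scale down the model scores before computing posteriors \cite{goel,mangu}. We show that such scaling is useful even if the acoustic model is exact and the perplexity is asymptotically optimal. For $0<\tau\le\frac12$, let
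\[
q_\tau(c|x)\propto q(c,x)^{1-\tau},
\]
and let $\Delta_{q,\tau}$ be the mismatch of the decision rule based on $q_\tau$.

\begin{theorem}\label{thm:scale}
For every full-rank task, there is a constant $\kappa$ such that for all $N$, all LMs $q$ and all $\tau\in(0,\frac12]$,
\[
\Delta_{q,\tau}\le\kappa\sqrt{\tau+\frac{1+D}{\tau N}}.
\]
In particular, $\tau=\min\{\frac12,\sqrt{(1+D)/N}\}$ gives a mismatch of $O(((1+D)/N)^{1/4})$.
\end{theorem}
\begin{proof}
Assume $D<\infty$. Let $\beta:=1-\tau$, $\sigma(c,x):=pr(x)q_\tau(c|x)$ and $D_\sigma:=\KL(\sigma\|q)$. Let $H_\sigma$ and $H_{pr}$ be the joint entropies. Among all joint distributions with marginal $pr(x)$, the distribution $\sigma$ maximizes the entropy plus $\beta\,\E\log q(C,X)$. Comparing it with $pr$ gives
\[
\tau(H_{pr}-H_\sigma)\le\beta(D-D_\sigma).
\]
The function $F=\log pr(c,x)$ has the form required in Lemma~\ref{lem:window}. Therefore
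\begin{align*}
\KL(\sigma\|pr)&=H_{pr}-H_\sigma+\E_{pr}F-\E_\sigma F\\
&\le\frac\beta\tau(D-D_\sigma)+\kappa\sqrt{N(1+D_\sigma)}\\
&\le\frac{1+D}\tau+\frac{\kappa^2\tau N}{4\beta},
\end{align*}
where the last step maximizes over $1+D_\sigma$.

The distance $d(c,z)$ changes by at most $1$ when one word of $c$ is substituted. By \eqref{eq:transport} and Jensen's inequality,
\begin{align*}
\Delta_{q,\tau}&\le2\,\E\max_z|R_\sigma(z|X)-R_{pr}(z|X)|\\
&\le2\kappa\sqrt{\KL(\sigma\|pr)/N}.\qedhere
\end{align*}
\end{proof}

\section{Conclusion}

In this work, we related the KL-divergence of a language model to the word error rate itself, including its alignment. Asymptotically optimal perplexity guarantees at most three times the Bayes error for full-rank tasks, and we found the tight dependence on the divergence in the limit of low Bayes error. A positive mismatch can occur with every acoustic model considered here, while a posterior exponent slightly below one removes it for full-rank tasks. The lower bounds are worst-case results for very long sequences, and they use memoryless sources and language models with long memory. It remains open for which sources with memory the unscaled decision rule is asymptotically optimal.

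\end{document}
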